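# Sharp Limits on the Feasible Region and the Disturbance Margin of Dual-level Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-level model predictive control (MPC), a slow regulator plans, from the measured state, inputs that are held for $N$ steps, and a fast regulator corrects them. This paper determines how much of the null controllable region such a scheme must give up. We consider controllable plants of order $n$ with only unstable modes and a symmetric input set, and put $M=|\det A|^N$ and $\sigma=\ln M$. If the slow level samples every oscillation at least eight times per cycle, the region shrinks by a factor $O(M)$, whatever the numbers of states and inputs. For every single-input plant with real poles in $(1,e^{1/N}]$ and large $\sigma$, we prove three further results. First, the factor is determined up to absolute constants; it is $M/(\sigma^{3/2}\ln\sigma)$ when $N\ge 2+\ln\sigma$. Second, no tuning and no causal fast regulator tolerates input disturbances above order $N\sigma^{3/2}/M$, although a static fast feedback tolerates $1/(\pi nM^{1/N})$. Third, every linear hold with $r\le c_0\min\{N,\sqrt\sigma\}$ parameters per period, where $c_0$ is an absolute constant, loses at least $e^{\sigma/(500r)}$, while $O(\sqrt\sigma/\varepsilon^2)$ parameters suffice to keep a fraction $1-\varepsilon$ of the region.

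## I. Introduction

Plants with several time scales are often controlled by two regulators running at different rates, see for instance [1]–[3]. In the dual-level MPC (D-MPC) of Zhang, Jiang, Yu, Xu and Li [1], the high level plans an input that is constant over each slow period. The low level corrects this input at every basic step, but it must reach the state that the high level predicted for the end of the period. The disturbance seen by the high level is thereby reduced to that of one basic step. The feasibility results in [1] start from a feasible high-level problem and a suitably small disturbance set. They leave open how large the feasible region and the disturbance set can be.

Much is known qualitatively about held inputs. Controllability survives all non-pathological sampling periods [4], and null controllable regions are described in [5]. Invariant sets under multi-step holds are defined, compared and computed in [6], [7]. Spectral conditions under which disturbances destroy invariance are given in [8]. The product of the unstable poles is known to limit quantized feedback [9], [10]. Richer input shapes are offered by generalized holds [11], move blocking [12] and coarsening time grids [13].

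Motivated by the question left open in [1], this paper quantifies the loss. One might expect it to be small when the slow level resolves every mode. In fact it is governed by the *product* $M$ of the unstable poles of the slow model, and can be exponentially large when each mode is well resolved.

To our knowledge, the closest results on held inputs are [6], [7]. The present ones go further in three respects.

i) Inclusions between sets are replaced by upper and lower bounds. For single-input plants with well-resolved real poles, these match for each plant, with constants independent of $n$ and $N$.

ii) The lower bounds cover all weights, horizons, terminal sets and causal low-level laws.

iii) For the same plants, the bounds extend to every linear redesign of the hold, and give the order of the number of parameters needed to remove the loss.

The proofs compare an exponential sum with its block sums. Polynomial counterparts of this problem go back to [14], and the role of the sum of the exponents in derivative bounds to [15]. The use of the weight $1-z^2$ to flatten the coefficients of a Blaschke product is due to Szehr and Zarouf [16], who treat one repeated zero.

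Section II states the problem. Section III gives the limits of the D-MPC, and Section IV treats general holds. Section V works out an example and Section VI concludes. All proofs are in the Appendix.

**Notation:** $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The letters $c,C$ denote positive absolute constants. For a function $H$ on the unit circle, $\hat H_l$ are its Fourier coefficients and $\|H\|_W=\sum_l|\hat H_l|$. The imaginary unit is $\mathrm i$.

## II. Problem formulation

After the setpoint is moved to the origin, the plant is

$$x(h+1)=Ax(h)+Bu(h)+d(h),\qquad u(h)\in\mathcal U. \tag{1}$$

Here $x\in\mathbb R^n$, and $\mathcal U=-\mathcal U\subset\mathbb R^m$ is compact and convex with nonempty interior. The slow instants are $h=kN$, with $N\ge2$. Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and set

$$\lambda_i=N\operatorname{Log}a_i,\qquad \sigma=\sum_i\operatorname{Re}\lambda_i,\qquad M=e^\sigma=|\det A|^N .$$

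**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{Re}\lambda_i>0$, and $|\operatorname{Im}\lambda_i|\le\pi/4$ for all $i$.

The exact orders are proved under a stronger assumption.

**Assumption 2.** The pair $(A,B)$ is controllable, $m=1$, $\mathcal U=[-1,1]$, each $\lambda_i$ is real with $0<\lambda_i\le1$, and $\sigma\ge1$.

Under Assumption 2, no mode grows by more than a factor $e$ in a slow period. Repeated poles are allowed.

The null controllable region, in closed form, is

$$\mathcal R=\Big\{\sum_{h\ge0}A^{-h-1}Bu(h):\ u(h)\in\mathcal U\Big\}.$$

Let $\mathcal R_N$ be the subset obtained when $u$ is constant on each interval $[kN,kN+N)$. The *loss factor* is

$$\kappa=\inf\{t>0:\ \mathcal R\subseteq t\,\mathcal R_N\}\ \ge1 .$$

A *held-input planner* is a high level with the following property. It is feasible at the measured state $x$ only if some admissible input, constant on each slow period, keeps the nominal trajectory from $x$ bounded.

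**Proposition 1.** Under Assumption 1, the following statements hold.

1. The high level of the D-MPC is a held-input planner for every choice of weights, horizon, constraint tightening and terminal set allowed in [1]. Every held-input planner is infeasible outside $\mathcal R_N$.
2. Let $0<\varepsilon<1$. Without tightening, and with a terminal set containing the origin, the high level of the D-MPC is feasible on $(1-\varepsilon)\mathcal R_N$ for all long enough horizons.

A single-rate MPC approaches $\mathcal R$ in the same way. Thus $\kappa$ compares the best dual-level design with the best single-rate design.

**Remark 1.** If the plant also has Schur stable modes, these do not affect boundedness, and the lower bounds below apply to its unstable part. The *Incremental* D-MPC of [1] is covered whenever its predictions are nominal trajectories from the measured state.

## III. Limits of the D-MPC algorithm

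### A. Feasible region

**Theorem 1.** Under Assumption 1, the following statements hold.

1. $\kappa\lesssim M$.
2. If also $m=1$, $\sigma\ge1$, and $\operatorname{Re}\lambda_i\le1$ for all $i$, then $\kappa\gtrsim M/(n\sigma^{3/2})$.

For real poles the gap can be closed. Define

$$\gamma=\max_{0<j<N}\ \sigma^{-j/N}\sin(\pi j/N),\qquad j\text{ an integer}.$$

**Theorem 2.** Under Assumption 2,

$$\kappa\ \asymp\ \frac{\gamma M}{\sigma^{3/2}} . \tag{2}$$

Moreover $\sigma^{-1/2}\lesssim\gamma\le1$. In particular, $\kappa\asymp M/\sigma^2$ for $N=2$, and

$$\kappa\asymp\frac{M}{\sigma^{3/2}(1+\ln\sigma)}\qquad\text{for }N\ge2+\ln\sigma .$$

**Remark 2.** The order in (2) depends on the plant only through $\det A$. Under Assumption 2, the loss is bounded exactly when $N\ln\det A$ is bounded. The slow period must therefore be chosen from the sum of the unstable rates. Neither the largest rate nor the stabilizability test in [1] detects the loss.

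### B. Disturbance margin

Let $d(h)=Bw(h)$ with $|w(h)|\le\delta$. A low level is *causal* if $u(h)$ does not depend on $w(h),w(h+1),\dots$

**Theorem 3.** There is an absolute constant $\sigma_0$ such that the following holds under Assumption 2 with $\sigma\ge\sigma_0$.

1. The number $\delta_*=\max\{t:\ tB\in\mathcal R_N\}$ satisfies
$$\delta_*\asymp N\sigma^{3/2-1/N}/M .$$
2. Let $\delta>\delta_*$. For every held-input planner, causal low level and initial state, some disturbance that is nonzero at only one basic step makes the high level infeasible by $k=1$.
3. Let $\delta\le1/(\pi nM^{1/N})$. Then a stabilizing feedback $u(h)=Kx(h)$, started from $x(0)=0$, satisfies the input constraint for all disturbances.

So no recursive feasibility theorem for the D-MPC can admit input disturbances larger than $\delta_*$. The low level cannot react to the last disturbance of a period, and that one disturbance is enough. The bound for the dual-level scheme has exponent $\sigma$, whereas the fast feedback pays only $\sigma/N$.

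## IV. Limits of general holds

One may try to avoid the loss by letting the planner choose other input shapes. A *hold with $r$ parameters* is a sequence $V=(V_k)_{k\ge0}$ of subspaces of $\mathbb R^N$ of dimension at most $r$. The planned input must satisfy

$$(u(kN),\dots,u(kN+N-1))\in V_k\cap[-1,1]^N .$$

The subspaces may depend on the plant and vary along the horizon. Define $\mathcal R_V$ and $\kappa_V$ in the same way as $\mathcal R_N$ and $\kappa$.

**Theorem 4.** There is an absolute constant $c_0>0$ such that the following holds under Assumption 2.

1. If $1\le r\le c_0\min\{N,\sqrt\sigma\}$, every hold with $r$ parameters has $\kappa_V\ge e^{\sigma/(500r)}$.
2. If $r$ divides $N$, the hold with $r$ equal blocks has $\kappa_V\lesssim e^{\sigma/r}$.
3. For $0<\varepsilon<1$, there is a partition of the slow period into $r\lesssim\min\{N,\sqrt\sigma/\varepsilon^2\}$ blocks such that $\mathcal R_V\supseteq(1-\varepsilon)\mathcal R$. It depends only on $N$, $\sigma$ and $\varepsilon$, and is the same in every period.

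For $N\ge\sqrt\sigma$ and large $\sigma$, there is thus an abrupt transition at $r\asymp\sqrt\sigma$. Below it, equal blocks are optimal up to the constant in the exponent, and the loss is at least $e^{c\sqrt\sigma}$. A constant multiple of $\sqrt\sigma$ unequal blocks brings the loss down to $2$. By Theorem 2, equal blocks achieve a bounded loss only if $r=N$ or $r\gtrsim\sigma$.

The hold in part 3 leaves the structure of the D-MPC unchanged. The slow model simply has $r$ box-constrained inputs instead of one.

## V. Example

### A. A plant with well-resolved modes

Take $N=20$, as in the simulations of [1]. Let $(A,B)$ be any controllable single-input pair of order $n=40$ with all poles at $e^{1/20}$, and let $\mathcal U=[-1,1]$. Each mode grows by about 5% per basic step, and the slow model is controllable. Appendix H gives

$$\kappa>5\cdot10^{11},\qquad \delta_*<1.1\cdot10^{-12}.$$

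One input pulse of size $1.1\cdot10^{-12}$ therefore defeats every D-MPC with this period. A static fast feedback tolerates persistent disturbances of size $10^{-3}$. A scalar plant with the same pole has $\kappa=1$.

### B. Discussions

The factor $\kappa$ measures the loss in the worst direction. The lower bounds are proved for one input, and modes on the unit circle are not treated. The bounds also use the fact that the planner starts from the measured state, as it does in [1]. They do not cover tube schemes whose planner starts from a separate nominal state.

## VI. Conclusions

For single-input plants with well-resolved real unstable poles, the loss of feasible region in dual-level MPC has been determined up to absolute constants. It equals the product of the poles of the slow model, divided by logarithmic factors. The same product limits the disturbance margin, whatever causal low level is used. Removing the loss with a linear hold takes order $\min\{N,\sqrt\sigma\}$ parameters per period. The exact order for a given multi-input plant remains open.

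## Appendix

### A. Preliminaries

We use four classical facts. In the first two, $H$ is analytic near the closed unit disc.

- **(F1)** Hardy's inequality [17]: $\sum_{l\ge1}|\hat H_l|\le\frac12\int_{-\pi}^{\pi}|H'(e^{\mathrm i\omega})|\,d\omega$. For a Blaschke product of degree $n$, the right side is $\pi n$.
- **(F2)** Wiener's inequality [18]: if $|H|\le1$ in the disc, then $|\hat H_l|\le1-|\hat H_0|^2$ for $l\ge1$.
- **(F3)** Van der Corput's lemma [19]: if $\psi$ is real and smooth with $|\psi''|\ge\rho$ on an interval $I$, then $|\int_Ie^{\mathrm i\psi}|\lesssim\rho^{-1/2}$.
- **(F4)** If $\mu$ is continuous, piecewise $C^2$ and compactly supported, then $|\int\mu(\omega)e^{-\mathrm i\omega\tau}d\omega|\le\min\{\|\mu\|_{L^1},\operatorname{Var}(\mu')/\tau^2\}$. This follows by integrating by parts twice.

**Duality.** Put $\Lambda=N\operatorname{Log}A$, $Z=A^{-N}$ and $G=\sum_{j=0}^{N-1}A^{-j-1}B$. For $v\in\mathbb R^n$, let

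$$f_h=v^\top A^{-h-1}B,\qquad g_k=\sum_{j=0}^{N-1}f_{kN+j}=v^\top Z^kG .$$

Row vectors, real or complex, carry the norm $|\xi|=\max_{u\in\mathcal U}|\xi u|$. Write $\|f\|_1=\sum_{h\ge0}|f_h|$, and likewise for $g$. These are the support functions of $\mathcal R$ and $\mathcal R_N$ at $v$. Hence

$$\kappa=\sup_{v\ne0}\frac{\|f\|_1}{\|g\|_1},\qquad\text{and for }m=1,\qquad \frac1{\delta_*}=\sup_{v\neq0}\frac{|f_{-1}|}{\|g\|_1}. \tag{3}$$

Since $\sum_{j<N}e^{-j\lambda/N}=1/q(\lambda)$ with $q$ as below, we have for $h\ge-1$

$$f_h=v^\top\phi_h(\Lambda)G,\qquad \phi_h(\lambda)=e^{-\lambda h/N}q(\lambda),\qquad q(\lambda)=\frac{1-e^{-\lambda/N}}{1-e^{-\lambda}} .$$

**Contour formulas.** Define

$$\Phi(z)=v^\top(zI-Z)^{-1}G,\qquad \Psi(\lambda)=e^{-\lambda}\Phi(e^{-\lambda})=v^\top(I-e^{\lambda}Z)^{-1}G .$$

Then $\Psi(\mathrm i\omega)=\sum_kg_ke^{\mathrm ik\omega}$, and $\Psi=O(e^{-\operatorname{Re}\lambda})$ as $\operatorname{Re}\lambda\to\infty$.

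Let $\phi$ be analytic near the half-strip $\operatorname{Re}\lambda\ge0$, $|\operatorname{Im}\lambda|\le\pi$, with $\phi,\phi'=O(e^{\operatorname{Re}\lambda/2})$. Put $Y=\phi\Psi$. The function $1/(1-e^{\lambda-\lambda_0})$ has residue $-1$ at $\lambda_0$. So for $\max_i|\operatorname{Im}\lambda_i|<\beta\le\pi$, the residue theorem and the functional calculus give

$$v^\top\phi(\Lambda)G=\frac1{2\pi}\int_{-\beta}^{\beta}Y(\mathrm i\omega)\,d\omega+\frac1{2\pi\mathrm i}\int_0^\infty\big[Y(t+\mathrm i\beta)-Y(t-\mathrm i\beta)\big]dt. \tag{4}$$

Average (4) over $\beta\in[\beta_1,\beta_2]$. In the last term, use $\int_0^\infty Y\,dt=-\int_0^\infty tY'\,dt$ and integrate in $\beta$. This gives

$$\begin{aligned}v^\top\phi(\Lambda)G={}&\frac1{2\pi}\int\chi(\omega)Y(\mathrm i\omega)\,d\omega\\&+\frac1{2\pi(\beta_2-\beta_1)}\sum_\pm\int_0^\infty t\big[Y(t\pm\mathrm i\beta_2)-Y(t\pm\mathrm i\beta_1)\big]dt.\end{aligned} \tag{5}$$

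Here $\chi$ is the even trapezoid equal to $1$ for $|\omega|\le\beta_1$ and to $0$ for $|\omega|\ge\beta_2$.

For $t=\operatorname{Re}\lambda>0$ and $\tau>0$, we have $|1-e^{-\lambda\tau}|\le|\lambda|\int_0^\tau e^{-ts}ds$. Therefore

$$\sum_{h\ge J}\big|e^{-\lambda h\tau}(1-e^{-\lambda\tau})\big|\le\frac{|\lambda|}{t}\,e^{-tJ\tau}. \tag{6}$$

Let $S=\{z:\ |z|\le1,\ |\arg z|\ge3\pi/4\}$ and $\Phi_*(s)=\max\{|\Phi(z)|:\ z\in S,\ |z|=s\}$.

**Lemma 1.** Under Assumption 1, for integers $J\ge0$,

$$\sum_{h\ge J}|f_h|\lesssim\|g\|_1+\int_0^1\Big(1+\ln\frac1s\Big)s^{J/N}\Phi_*(s)\,ds. \tag{7}$$

Moreover, with $p_h(s)=s^{h/N}\sin(\pi h/N)$, for $h\ge-1$,

$$f_h=e_h-\frac1\pi\int_0^1\frac{p_{h+1}(s)-p_h(s)}{1+s}\,\Phi(-s)\,ds,\qquad |e_h|\le\frac{\pi}{2N}\|g\|_1. \tag{8}$$

*Proof.* Apply (5) to $\phi_h$ with $\beta_1=3\pi/4$ and $\beta_2=\pi$. Note that

$$Nq(\lambda)=\frac{\lambda}{1-e^{-\lambda}}\int_0^1e^{-\lambda\tau/N}d\tau .$$

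So $Nq(\mathrm i\omega)$ and its first two derivatives are bounded on $[-\pi,\pi]$, uniformly in $N$. By (F4), the first term of (5) has norm at most

$$\frac CN\sum_k\frac{|g_k|}{1+(h/N-k)^2},$$

and the sum of this over $h$ is $\lesssim\|g\|_1$.

On the four horizontal rays, $e^{-\lambda}\in S$ and $|1-e^{-\lambda}|\ge1$. Sum the second term over $h\ge J$ using (6) with $\tau=1/N$, and substitute $s=e^{-t}$. This proves (7).

For (8), apply (4) with $\beta=\pi$. The first term is $e_h$, and $|q(\mathrm i\omega)|\le\pi/(2N)$. In the second term, $\Psi(t\pm\mathrm i\pi)=-s\Phi(-s)$ and $\operatorname{Im}\phi_h(t+\mathrm i\pi)=(p_{h+1}-p_h)/(1+s)$. ∎

### B. Blaschke product estimates

Let $z_i=e^{-\lambda_i}$, $b_i(z)=(z_i-z)/(1-\bar z_iz)$ and $b=\prod_ib_i$. Then $b(0)=1/M$, $b(\infty)=M$, and

$$1-|b_i(z)|^2=\frac{(1-|z_i|^2)(1-|z|^2)}{|1-\bar z_iz|^2}. \tag{9}$$

The function $b\Phi$ is analytic near the closed disc, and $|\Phi|\le\|g\|_1$ on the circle. By the maximum principle,

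$$|\Phi(z)|\le\|g\|_1/|b(z)|,\qquad|z|\le1. \tag{10}$$

Under Assumption 2, on the circle we have $|z-z_i|^2\ge z_i|1-z|^2$, and so

$$|b'(z)|=\sum_i\frac{1-z_i^2}{|z-z_i|^2}\le\frac{\sum_i2\sinh\lambda_i}{|1-z|^2}\le\frac{3\sigma}{|1-z|^2}. \tag{11}$$

**Lemma 2.** Let $0\le s\le1$.

(a) Under Assumption 1, $\Phi_*(s)\le M\|g\|_1$.

(b) Under Assumption 2, $\Phi_*(s)\lesssim M\sigma^{-1/2}e^{-\sigma s/7}\|g\|_1$.

(c) Under Assumption 1 with all $\operatorname{Re}\lambda_i\le1$, we have $0<b(-s)\le e^{7\sigma s}/M$.

*Proof.* (a) For $z\in S$ we have $\operatorname{Re}(\bar z_iz)\le0$, so (9) gives $|b_i(z)|\ge|z_i|$. Now use (10).

(b) Let $z\in S$ with $|z|=s$. Since $z_i\ge1/e$, we have $|1-z_iz|^2\ge1+s/2$. By (9),

$$|b_i(z)|^2\ge z_i^2+(1-z_i^2)s/3\ge z_i^2(1+2\lambda_is/3)\ge z_i^2e^{\lambda_is/3}.$$

Thus $|b(z)|\ge e^{\sigma s/6}/M$. With (10), this proves (b) for $s\ge1/2$.

For $s\le1/2$, put $H=(1-z^2)b$ and write $b(e^{\mathrm i\omega})=e^{\mathrm i\psi(\omega)}$. Then

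$$|\psi''(\omega)|=\sum_i\frac{2z_i(1-z_i^2)|\sin\omega|}{|e^{\mathrm i\omega}-z_i|^4}\ge\frac{\sigma|\sin\omega|}{30}.$$

We have $1-e^{2\mathrm i\omega}=-2\mathrm ie^{\mathrm i\omega}\sin\omega$ and $|\sin\omega|=\int_0^1\mathbf 1\{|\sin\omega|>t\}\,dt$. Apply (F3) on the two intervals where $|\sin\omega|>t$. For every $l$, this gives

$$|\hat H_l|\lesssim\int_0^1(\sigma t)^{-1/2}dt\lesssim\sigma^{-1/2}.$$

The function $H\Phi$ is analytic in the disc. Its coefficients are obtained by convolving those of $H$ with those of $\Phi$, so they are $\lesssim\sigma^{-1/2}\|g\|_1$. Hence $|b\Phi|\lesssim\sigma^{-1/2}\|g\|_1$ for $|z|\le1/2$, and (b) follows.

(c) Positivity holds because the $z_i$ are positive or come in conjugate pairs. By (9),

$$|b_i(-s)|^2\le1-(1-|z_i|^2)\frac{1-s}{1+s}\le|z_i|^2+2s(1-|z_i|^2)\le|z_i|^2(1+13s\operatorname{Re}\lambda_i).$$

Multiply over $i$. ∎

### C. Proof of Theorems 1 and 2

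*1) Bounds on $\gamma$.* Clearly $\gamma\le1$, and $j=\lfloor N/2\rfloor$ gives $\gamma\gtrsim\sigma^{-1/2}$. For $N=2$, $\gamma=\sigma^{-1/2}$. The inequality $\sin\pi\theta\le\min\{1,\pi\theta\}$ gives $\gamma\lesssim1/(1+\ln\sigma)$. When $N\ge2+\ln\sigma$, the choice $j=\lfloor N/(2+\ln\sigma)\rfloor$ gives the reverse bound.

*2) Upper bounds.* Use (7) with $J=0$ and Lemma 2(a). This gives $\|f\|_1\lesssim M\|g\|_1$, which is Theorem 1(1). In particular $g=0$ forces $v=0$, so $(Z,G)$ is controllable.

Now let Assumption 2 hold. Use (7) with $J=N$, Lemma 2(b), and $s(1+\ln(1/s))\le2\sqrt s$. Then

$$\sum_{h\ge N}|f_h|\lesssim(1+M\sigma^{-2})\|g\|_1 .$$

For the first period we use (8). The function $\theta\mapsto s^\theta\sin\pi\theta$ is log-concave on $(0,1)$ and vanishes at both ends. Hence

$$\sum_{h=0}^{N-1}|p_{h+1}(s)-p_h(s)|=2\max_{0<j<N}p_j(s)\le2\gamma(1+\sigma s),$$

where we used $(\sigma s)^{j/N}\le1+\sigma s$. By Lemma 2(b),

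$$\sum_{h=0}^{N-1}|f_h|\lesssim(1+\gamma M\sigma^{-3/2})\|g\|_1 .$$

Both $1$ and $M\sigma^{-2}$ are $\lesssim\gamma M\sigma^{-3/2}$. This proves the upper bound in (2).

*3) Lower bounds.* Let $m=1$, and scale so that $\mathcal U=[-1,1]$. Since $(Z,G)$ is controllable, every real strictly proper rational function with denominator $\prod_i(z-z_i)$ equals $\Phi$ for some $v$. We choose $\Phi\neq0$ so that

$$\Phi(-s)\ge Me^{-7\sigma s}-12\quad(0\le s\le1),\qquad\|g\|_1\le W. \tag{12}$$

For Theorem 1(2), take $\Phi=1/b-1/M$. On the circle $1/b=\bar b$, so (F1) and Lemma 2(c) give (12) with $W=\pi n$.

For Theorem 2, let $\Phi$ be the strictly proper part of $X=(1-z)^2/b$. On the circle, $|X|\le4$, and $|X'|\le4+3\sigma$ by (11). The polynomial $X-\Phi$ has degree two, and its coefficients are Fourier coefficients of $X$. It is therefore bounded by $12$ in the disc. With Lemma 2(c), this gives the first part of (12). By the Cauchy–Schwarz and Parseval relations,

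$$\|g\|_1\le\sum_{|l|\le\sigma}|\hat X_l|+\sum_{|l|>\sigma}|\hat X_l|\lesssim\sqrt\sigma\max|X|+\sigma^{-1/2}\max|X'|\lesssim\sqrt\sigma .$$

So (12) holds with $W=C\sqrt\sigma$.

Sum (8) over $0\le h<j$, where $0<j<N$. By (12),

$$\Big|\sum_{h=0}^{j-1}f_h\Big|\ge\frac1\pi\int_0^1\frac{p_j(s)}{1+s}\Phi(-s)\,ds-\frac\pi2W\ge cM\sigma^{-1-j/N}\sin\frac{\pi j}N-CW. \tag{13}$$

In the last step, the positive part of the integral was restricted to $s\le1/\sigma$. Thus $\kappa\ge c\gamma M/(\sigma W)-C$. Since $\kappa\ge1$, it follows that $\kappa\gtrsim\gamma M/(\sigma W)$. The two values of $W$ give the two lower bounds. ∎

### D. Proof of Proposition 1

A feasible plan of the D-MPC can be continued by its terminal feedback. The result is an admissible held input with a convergent nominal trajectory. Along any bounded nominal trajectory, $A^{-h}x(h)\to0$, so $x(0)=-\sum_hA^{-h-1}Bu(h)$. By symmetry, $x(0)\in\mathcal R_N$. This proves part 1.

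Let $\mathcal R_N^{L}=\bigoplus_{k<L}Z^kG\,\mathcal U$. Its points can be steered to the origin in $L$ slow steps, and $\mathcal R_N=\mathcal R_N^L\oplus Z^L\mathcal R_N$. By Theorem 1(1), the origin is interior to $\mathcal R_N$. So $Z^L\mathcal R_N\subseteq\varepsilon\mathcal R_N$ for large $L$. Comparing support functions gives $(1-\varepsilon)\mathcal R_N\subseteq\mathcal R_N^L$. ∎

### E. Proof of Theorem 3

Take $h=-1$ in (8), where $p_0-p_{-1}=s^{-1/N}\sin(\pi/N)$. For every $v$, Lemma 2(b) gives

$$N|f_{-1}|\lesssim(1+M\sigma^{-3/2+1/N})\|g\|_1 .$$

For the vector $v$ that satisfies (12) with $W=C\sqrt\sigma$, the argument for (13) gives

$$N|f_{-1}|\ge cM\sigma^{-1+1/N}-C\sqrt\sigma .$$

For $\sigma\ge\sigma_0$, these two bounds and (3) prove part 1.

For part 2, take $w(N-1)=\pm\delta$ and $w=0$ otherwise. By causality, the two resulting states are $x(N)=\xi\pm\delta B$ with the same $\xi$. If the planner is feasible at both, then both lie in $\mathcal R_N$. By convexity and symmetry, $\delta B\in\mathcal R_N$, so $\delta\le\delta_*$.

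For part 3, let

$$\tilde b(z)=\prod_i\frac{a_i^{-1}-z}{1-a_i^{-1}z},$$

which is the product $b$ for $N=1$. Choose $K$ so that $A+BK$ has eigenvalues $1/a_i$. With $z$ the unit delay, the transfer function from $w$ to $u+w$ is

$$\frac{\det(I-zA)}{\det(I-z(A+BK))}=M^{1/N}\,\tilde b(z).$$

Its constant term is $1$. By (F1), $|u(h)|\le\pi nM^{1/N}\delta\le1$. ∎

### F. Proof of Theorem 4(1) and 4(2)

Part 2 is Theorem 1(1) with $N/r$ in place of $N$; the case $r=N$ is trivial.

For part 1, we find a sequence $f$ that is orthogonal to the first $L$ subspaces and is tiny afterwards. By controllability, the generating functions

$$F(z)=\sum_{h\ge0}f_hz^h=v^\top(A-zI)^{-1}B$$

form the space $E$ of all real strictly proper rational functions with denominator $\prod_i(a_i-z)$. Set

$$\Omega=24r,\qquad\eta=\frac\Omega N,\qquad D=\Big\lfloor\frac{\sigma}{20\Omega}\Big\rfloor,\qquad L=\Big\lceil\frac D{2r}\Big\rceil,\qquad y(z)=\frac{\eta}{1+\eta-z}.$$

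For small $c_0$ we have $\eta\le1$ and $D\ge\max\{9,2r+4\}$. The Taylor coefficients of $y$ are positive and sum to one.

*1) A space of sequences with small tails.* Let $P=\sum_{j=0}^D\alpha_jy^j$ with real $\alpha_j$. The image of the closed unit disc under $y$ contains the disc $|3y-2|\le1$. By Cauchy's estimate, the coefficients of $P$ in powers of $3y-2$ are at most $\|P\|_W$ in modulus. Therefore

$$\|\alpha\|_1\le5^{D+1}\|P\|_W. \tag{14}$$

Since $y(1+\eta/2)=2$, the coefficients of $y^j$ with index at least $LN$ sum to at most

$$2^D(1+\eta/2)^{-LN}\le2^De^{-\Omega L/3}\le2^De^{-4D}.$$

With (14), this gives

$$\sum_{h\ge LN}|\hat P_h|\le5e^{-D}\|P\|_W. \tag{15}$$

*2) Approximation by elements of $E$.* Put $H=(1-y)^2\tilde b$. On the circle, $|1-y|=|1-z|/|1+\eta-z|\le1$. Also $\int|y'|\,d\omega\le\pi$ and $\int|1+\eta-z|^{-2}d\omega\le\pi/\eta$. By (11) for $\tilde b$, we have $|\tilde b'|\le3\sigma/(N|1-z|^2)$. Hence (F1) gives

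$$\|H\|_W\le1+\pi+\frac{3\pi\sigma}{2\Omega}\le105(D+1).$$

The region $|y|\ge4$ is the disc $|z-1-\eta|\le\eta/4$. It contains no $a_i$, because $0<a_i-1\le2/N\le\eta/2$. In this disc, $|z|^2-1\ge3\eta/2$ and $|a_i-z|\le5\eta/4$. By (9), the $i$th factor of $\tilde b$ has squared modulus

$$1+\frac{(a_i^2-1)(|z|^2-1)}{|a_i-z|^2}\ge1+\frac{\lambda_i}\Omega\ge e^{\lambda_i/(2\Omega)}.$$

So $|1/H|\le e^{-\sigma/(4\Omega)}\le e^{-5D}$ for $|y|\ge4$. Thus $1/H=\sum_{l\ge0}t_ly^{-l}$ there, with real coefficients satisfying $|t_l|\le4^le^{-5D}$. Define

$$F_j=y^j-H\sum_{l=0}^jt_ly^{j-l},\qquad F=\sum_{j=0}^D\alpha_jF_j .$$

As $y\to\infty$, we have $F_j=H\cdot O(1/y)=O(y)$. So $F$ has at most a simple pole at $z=1+\eta$. Its other poles are poles of $\tilde b$, with no greater multiplicity, and $F$ is finite at $z=\infty$. Hence $F\in E$ under two linear conditions on $\alpha$: zero residue at $1+\eta$, and $F(\infty)=0$. By (14) and $\|y\|_W=1$,

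$$\|F-P\|_W\le5^{D+1}\cdot105(D+1)\cdot4^{D+1}e^{-5D}\|P\|_W\le2100\,e^{-D}\|P\|_W. \tag{16}$$

*3) Dimension count.* Require also that $(\hat F_{kN},\dots,\hat F_{kN+N-1})$ be orthogonal to $V_k$ for each $k<L$. The total number of conditions is at most $2+rL\le2+r+D/2\le D$. There are $D+1$ unknowns, so a solution $\alpha\ne0$ exists.

Let $v$ correspond to this $F$. By (16) and $D\ge9$, the support function of $\mathcal R$ at $v$ is $\|F\|_W\ge\|P\|_W/2$. By (15) and (16), that of $\mathcal R_V$ is at most

$$\sum_{h\ge LN}|f_h|\le2105\,e^{-D}\|P\|_W .$$

Thus $\kappa_V\ge e^D/4210$. Finally, $D\ge\sigma/(480r)-1$ and $\sigma/r\ge c_0^{-2}$. For small $c_0$, this gives $\kappa_V\ge e^{\sigma/(500r)}$. ∎

### G. Proof of Theorem 4(3)

Put $\tilde\sigma=\sigma/N$.

**Lemma 3.** Under Assumption 2, $|f_h|\le2\sinh(\tilde\sigma)\|f\|_1$ for $h\ge0$. For integers $J\ge1$,

$$\sum_{h\ge J}|f_{h+1}-f_h|\lesssim\Big(\sqrt{\tilde\sigma/J}+1/J\Big)\|f\|_1. \tag{17}$$

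*Proof.* Write $\tilde b=\sum_l\tilde b_lz^l$. Since $\tilde b(A^{-1})=0$, we have $\sum_l\tilde b_lf_{h+l}=0$. The first claim follows from $\tilde b_0=e^{-\tilde\sigma}$ and (F2).

Let $\beta=6\sqrt{\tilde\sigma/J}+1/J$. If $\beta>\pi/2$, then (17) is trivial. Otherwise apply (5) with $N=1$, so that $g=f$ and $b=\tilde b$. Take $\beta_1=\beta$, $\beta_2=2\beta$ and $\phi=e^{-\lambda h}(1-e^{-\lambda})$. The left side of (5) is then $f_h-f_{h+1}$.

The function $\mu=\chi(\omega)(1-e^{-\mathrm i\omega})$ has $\|\mu\|_{L^1}\lesssim\beta^2$ and $\operatorname{Var}(\mu')\lesssim1$. By (F4), the first term of (5) is the convolution of $f$ with a sequence of $\ell^1$ norm $\lesssim\beta$.

On the four rays, $z=e^{-\lambda}$ satisfies $|z-a_i^{-1}|\ge a_i^{-1}\sin\beta$ and $1-|z|^2\le2t$. Also $a_i^2-1\le7\lambda_i/N$. By (9),

$$\ln\frac1{|\tilde b(z)|}\le\frac12\sum_i\frac{2t(a_i^2-1)}{\sin^2\beta}\le\frac{18\tilde\sigma t}{\beta^2}\le\frac{tJ}2 .$$

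By (6) and (10), the second term of (5), summed over $h\ge J$, is at most

$$\frac C\beta\|f\|_1\int_0^\infty(t+2\beta)e^{-tJ/2}dt\lesssim\beta\|f\|_1,$$

because $\beta J\ge1$. ∎

*Construction.* Fix $0<\rho<1$, and let $J_0=\lceil\rho/\tilde\sigma\rceil\le N$ and $J_l=2^lJ_0$. The first block is $[0,J_0)$. For each $l$ with $J_l<N$, cut $[J_l,\min\{J_{l+1},N\})$ into blocks of length

$$\big\lceil\rho\,J_l^{2/3}N^{1/3}\sigma^{-1/2}\big\rceil,$$

the last of which may be shorter. There are at most $1+\log_2(\sigma/\rho)$ values of $l$. The number of blocks is at most $N$, and also at most

$$1+\sum_l\Big(1+\rho^{-1}\sqrt\sigma\,(J_l/N)^{1/3}\Big)\lesssim\sqrt\sigma/\rho .$$

Repeat this partition in every slow period.

*Estimate.* The support function of $\mathcal R_V$ is $\sum_I|\sum_{h\in I}f_h|$, where $I$ runs over all blocks. Call $\sum_I|f_h|-|\sum_If_h|$ the deficit of the block $I$. It is zero unless $f$ changes sign in $I$. In that case $|I|\ge2$, and every $|f_h|$ in the block is at most the variation $\operatorname{Var}_If$. So the deficit is at most $2(|I|-1)\operatorname{Var}_If$. Normalize $\|f\|_1=1$. There are three contributions.

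- The first block has deficit zero if $J_0=1$. Otherwise $\tilde\sigma<1$ and $J_0\le2\rho/\tilde\sigma$, so its deficit is at most $6\rho$ by Lemma 3.
- Since $J_l\ge\rho/\tilde\sigma$, the right side of (17) at $J_l$ is $\lesssim\sqrt{\tilde\sigma/(\rho J_l)}$. The blocks of level $l$ in the first period therefore have total deficit $\lesssim\sqrt\rho\,(J_l/N)^{1/6}$. The sum over $l$ is $\lesssim\sqrt\rho$.
- Every block has $|I|-1\le\rho N/\sqrt\sigma$. By (17) with $J=N$, all later periods together have deficit $\lesssim\rho$.

The total deficit is at most $C\sqrt\rho$. Taking $\rho=c\varepsilon^2$ gives $\mathcal R_V\supseteq(1-\varepsilon)\mathcal R$. ∎

### H. The bounds in Section V

Take $\Phi=1/b-1/M$, so that $\|g\|_1\le40\pi<126$. Since $b_i(-s)\le z_i(1+2s\sinh1)$, we have $b(-s)\le e^{95s}/M$. Hence

$$\frac{\Phi(-s)}{1+s}\ge Me^{-96s}-1,\qquad M=e^{40}>2.35\cdot10^{17}.$$

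Summing (8) over $0\le h<10$ gives

$$\kappa\ge\frac1{126\pi}\int_0^1\sqrt s\,(Me^{-96s}-1)\,ds-1>5\cdot10^{11}.$$

Taking $h=-1$ in (8) gives

$$\frac1{\delta_*}\ge\frac{\sin(\pi/20)}{126\pi}\int_0^1s^{-1/20}(Me^{-96s}-1)\,ds-1>9.5\cdot10^{11}.$$

Finally, $1/(\pi nM^{1/N})=1/(40\pi e^2)>10^{-3}$, and the proof of Theorem 3(3) does not use $\sigma\ge\sigma_0$.
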